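# Estimating the Mean Function of Functional Data Faster than Root-$n$ under Additive Covariance

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang, Cao and Shang suggested that a compositional mean function can be estimated faster than root-$n$ from $n$ images recorded on a grid of $N$ points. The eigenvalue condition behind this suggestion fails for every fixed nonzero continuous covariance, and later work treats $n^{-1}$ as a floor for the squared error. We show that the floor can be broken in their model and with their kernels, and we determine by how much. The covariance is additive, and the mean is a nondegenerate generalized additive function of $d\ge3$ variables with smoothness $\beta$. For a known exponential, logistic or probit link, the minimax rate equals the rate without subject effects, whatever their size. For an unknown link, only two scalar parameters can obstruct a faster rate, and we characterize when they do. For the Bernoulli and cosine kernels we obtain the exact rate, which beats $n^{-1}$ if and only if $N\gg n^{d/(2\beta)}$. Linear smoothers and unweighted least squares, including least squares over neural networks, remain at $n^{-1}$ even for the exponential link.

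*Key words and phrases:* Aliasing; functional data analysis; generalized additive model; minimax lower bound; super-convergence.

## 1. Introduction

An imaging study records $n$ random functions at the same $N$ locations. Smoothing over locations reduces measurement error, but it leaves the average of the $n$ subject effects essentially intact. That average has variance of order $n^{-1}$. We ask whether structure in the mean function allows an estimator to remove it as well.

### 1.1 Related literature

Cai and Yuan [3] found the minimax rates for a smooth univariate mean, and Berger, Hermann and Holzmann [1] treated multivariate grids in the supremum norm. In both cases the error cannot fall below the root-$n$ level.

Wang, Cao and Shang [11] considered the composition classes of Schmidt-Hieber [8]. For a network estimator they stated the squared empirical-norm rate $(nN^{\varrho})^{-\theta/(\theta+1)}$, up to logarithms. Here $\theta$ measures smoothness, and the largest eigenvalue of the normalized covariance matrix is assumed to be $O(N^{-\varrho})$. With $\varrho>0$ this can be $o(n^{-1})$, which they called super-convergence.

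Yan and Yao [12] pointed out that this eigenvalue has a positive lower bound. They obtained nearly optimal network rates under random designs, again with a term $n^{-1}$. Li [7] has a lower bound of that order for models with a link, based on constant means and a random intercept.

These lower bounds apply to classes in which the mean can move in a direction that a subject effect can imitate. They leave open what happens when the class is curved and has no such direction. The question is natural in [11]: every kernel in its examples and simulations is additive across coordinates, and it presents the generalized additive model as an example of a composition.

For independent errors, Horowitz and Mammen [5, 6] established one-dimensional rates for that model, with known and with unknown link. We also borrow three older ideas. Tukey [10] tied interactions to main effects through a transformation. Horowitz [4] identified additive components from ratios of derivatives. Breiman and Friedman [2] studied sums of function spaces through compact conditional expectations.

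### 1.2 Our contributions

Additive subject effects leave all interactions untouched, and the interactions of a nonlinear composition carry information about its main effects. For example, a product $a(x_1)b(x_2)c(x_3)$ of nonconstant factors is determined by its two-way and three-way interactions.

Our main tool is a Lipschitz version of this fact for an unknown link, with no loss of derivatives. It leads to the following minimax rates, without logarithmic factors. For a known link and **every** additive covariance, the rate is
$$
\min\Big\{(nN)^{-\frac{2\beta}{2\beta+1}},\ \frac{N^{1/d}}{nN}\Big\}. \tag{1}
$$
For an unknown link and the kernels of [11], the rate is
$$
\min\Big\{\frac1n,\ (nN)^{-\frac{2\beta}{2\beta+1}}+N^{-\frac{2\beta}{d}}+\frac1{nN^{\omega}}\Big\}, \tag{2}
$$
with an explicit $\omega\in(0,1]$. The term $N^{-2\beta/d}$ appears even though the loss is measured only on the grid. It arises because a rapidly oscillating link can alias into a slowly varying subject effect. To our knowledge, the stability inequality and these rates under within-subject dependence are new.

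Sections 2 and 3 describe the function classes and the model. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2. Review of Generalized Additive Functions

Write $\|\cdot\|$ for the norm of $L_2([0,1]^d)$. A function is *additive* if it has the form $\sum_k a_k(x_k)$. Let $P$ be the orthogonal projection onto additive functions and let $Q=\mathrm{Id}-P$, so that $QF$ is the interaction part of $F$. Since $PF$ is the sum of the $d$ marginal means minus $(d-1)\int F$, both projections are bounded on $L_\infty$ and on Hölder spaces.

The space $C^\beta$ is defined through derivatives of order less than $\beta$, with top Hölder exponent in $(0,1]$. Put
$$
\mathcal U=\Big\{u=\sum_{k=1}^d u_k(x_k):\ \|u_k\|_{C^\beta[0,1]}\le K\Big\},\qquad
\mathcal M=\{(g,u):\ \|g\|_{C^\beta(\mathbb R)}\le K,\ u\in\mathcal U\}.
$$
A pair represents the function $f=g(u)$, and $g$ is called the link. For $\beta>2$, the set $\mathcal M$ is compact under local $C^2$ convergence of $g,u_1,\dots,u_d$.

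A pair is *regular* if no $u_k$ is constant and $g$ is affine on no nondegenerate subinterval of the range of $u$. We use the two classes
$$
\mathcal U_\kappa=\{u\in\mathcal U:\ \max u_k-\min u_k\ge\kappa\text{ for all }k\},
$$
$$
\mathcal M_\kappa=\{(g,u)\in\mathcal M:\ g''\ge\kappa\text{ on the range of }u,\ \ |u_k(1)-u_k(0)|\ge\kappa\text{ for all }k\}.
$$
The second is a compact set of regular pairs.

## 3. Functional Data Analysis Model

Let $\mathbf X_1,\dots,\mathbf X_N$ be the grid $\{1/m,\dots,1\}^d$, so that $N=m^d$. We observe
$$
Y_{ij}=f_0(\mathbf X_j)+\eta_i(\mathbf X_j)+\varepsilon_{ij},\qquad i\le n,\ j\le N .
$$
The $\eta_i$ are centered Gaussian processes with covariance $G$. The $\varepsilon_{ij}$ are $\mathcal N(0,\tau^2)$ with $\tau>0$, and all the $\eta_i$ and $\varepsilon_{ij}$ are independent. A bar denotes an average over subjects.

Let $\mu_N(F)$ be the grid average of $F$. Put $\langle F,F'\rangle_N=\mu_N(FF')$, with norm $\|\cdot\|_N$, and $\mathbf C_N=[G(\mathbf X_j,\mathbf X_{j'})/N]$. For a set $\Theta$ of pairs, the minimax risk is
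$$
\mathcal R(\Theta)=\inf_{\hat f}\ \sup_{(g,u)\in\Theta}\mathbb E\|\hat f-g(u)\|_N^2 .
$$

Let $P_N$ and $Q_N$ be the grid analogues of $P$ and $Q$. Our basic estimator fits only the interactions:
$$
\tilde f=\tilde g(\tilde u),\qquad (\tilde g,\tilde u)\in\arg\min_{(g,u)\in\Theta}\|Q_N(\bar Y-g(u))\|_N . \tag{3}
$$
All our sets $\Theta$ are compact, so the minimizer can be chosen as a measurable function of $Q_N\bar Y$.

## 4. Main Results: Minimax Rates Faster than Root-$n$

Throughout, $n\ge1$ and $m\ge m_0$. The constants $c,C,m_0$, and those implicit in $\asymp$, do not depend on $n$ or $N$. We use the following assumptions.

- **(A1)** $d\ge3$, $\beta>2$, $0<\kappa\le1/2$, and $K$ exceeds a constant depending on $d$ and $\beta$.
- **(A2)** $G(x,x')=\sum_kG_k(x_k,x_k')$ for continuous covariance kernels $G_k$.
- **(A3)** The link $g\in C^2(\mathbb R)$ is known. On every nondegenerate interval, the functions $1,s,g'(s),sg'(s)$ are linearly independent, and $g(p+qs)-g(s)$ is affine only for $(p,q)=(0,1)$.
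- **(A4)** $\Theta$ is a compact subset of $\mathcal M$ consisting of regular pairs.

Assumption (A2) allows random intercepts and random slopes of any size. Assumption (A4) is used when the link is unknown.

Assumption (A3) holds if $g$ is real analytic on $\mathbb R$ and $g''$ is neither periodic nor even about any point. Indeed, a linear dependence would force $g''$ to be constant. Next suppose that $q^2g''(p+qs)=g''(s)$. If $|q|\ne1$, expanding at the fixed point of $s\mapsto p+qs$ gives $g''\equiv0$. If $q=-1$, then $g''$ is even about a point. If $q=1$ and $p\ne0$, it is periodic. In particular, (A3) covers the exponential, logistic and probit links.

**Theorem 1.** *Under (A1)–(A3), $\mathcal R(\{g\}\times\mathcal U_\kappa)$ has the order (1), and the estimator (3) attains it. The constants do not depend on $G$.*

The risk is therefore $o(n^{-1})$ whenever $N\to\infty$. The first expression in (1) is the formula of [11] with $\varrho=1$ and $\theta=2\beta$.

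When the link is unknown, adding an affine function to $g$ changes $f$ by $\alpha_0+\alpha_1u$, which has no interactions. The next theorem shows that this is the only ambiguity.

**Theorem 2.** *Under (A1) and (A4), there is a constant $C$ such that, for all $(g,u)\in\Theta$ and $(\tilde g,\tilde u)\in\mathcal M$, the difference $F=\tilde g(\tilde u)-g(u)$ satisfies*
$$
\min_{\alpha_0,\alpha_1}\|F-\alpha_0-\alpha_1u\|\le C\|QF\| .
$$

The two remaining parameters decide whether super-convergence occurs. Let $\mathcal H$ be the reproducing kernel Hilbert space of $G$.

**Theorem 3.** *Assume (A1), (A2) and (A4).*

*(i) If $\mathrm{span}\{1,u\}\cap\mathcal H=\{0\}$ for every $(g,u)\in\Theta$, then $n\mathcal R(\Theta)\to0$ whenever $N/n^{d/(2\beta)}\to\infty$.*

*(ii) Suppose that $0\ne v\in\mathrm{span}\{1,u\}\cap\mathcal H$ for some $(g,u)\in\Theta$, and that $g(u)+tv$ is represented in $\Theta$ for all small $t>0$. Then $\mathcal R(\Theta)\asymp n^{-1}$.*

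The kernels of [11] have the form $G_k(x,x')=\sum_{j\ne0}\lambda_je^{2\pi\mathrm ij(x-x')}$. We attach an exponent $\omega$ to each.

- The *Bernoulli kernel* has $\lambda_j=(2\pi|j|)^{-\nu}$ with $\nu=\varrho d>1$. Put $\omega=(\nu-1)/\max(\nu,d)$.
- The *cosine kernel* has $\lambda_1=\lambda_{-1}>0$ and all other $\lambda_j=0$. Put $\omega=1$.

**Theorem 4.** *Under (A1), for either kernel, $\mathcal R(\mathcal M_\kappa)$ has the order (2). In particular, $n\mathcal R(\mathcal M_\kappa)\to0$ if and only if $N/n^{d/(2\beta)}\to\infty$.*

The last theorem shows that Theorem 1 needs both the third dimension and a departure from the usual estimators.

**Theorem 5.** *Take either kernel and $\Theta=\{\exp\}\times\mathcal U_\kappa$, with $\beta,\kappa,K$ as in (A1).*

*(i) If $d=2$, then $\mathcal R(\Theta)\asymp n^{-1}$.*

*(ii) For every $d\ge2$, each estimator that is linear in the data has maximal risk at least $c/n$ on $\Theta$.*

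*(iii) For every $d\ge2$, the same bound holds for each minimizer of $\|\bar Y-f\|_N$ over a nonrandom class $\mathcal F$, with $c$ independent of $\mathcal F$.*

Part (iii) includes the network estimator of [11], with any architecture.

### 4.1 Example 1

Take the Bernoulli kernel with $d=3$, $\beta=3$ and $\varrho=4/3$. Theorem 4 gives four phases.

| Grid size | Minimax risk | Limiting factor |
|---|---|---|
| $N\le n^{1/2}$ | $n^{-1}$ | subject effects |
| $n^{1/2}\le N\le n^{3/4}$ | $N^{-2}$ | aliasing of the link |
| $n^{3/4}\le N\le n^{4/3}$ | $(nN)^{-6/7}$ | measurement error |
| $N\ge n^{4/3}$ | $n^{-1}N^{-3/4}$ | linear part of the link |

The threshold for super-convergence is $n^{d/(2\beta)}$ for every $\varrho$. The formula of [11] would give $n^{1/(2\beta\varrho)}$.

### 4.2 Example 2

The three-dimensional simulation of [11] uses the cosine kernel and
$$
f_0=\exp\big(x_1/3+x_2/3+\sqrt{x_3+0.1}\big).
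$$
For $\kappa\le1/3$ and large $K$, this function lies in the classes of both Theorem 1 and Theorem 4. On grids with $m\ge(nN)^{1/(2\beta+1)}$, both minimax risks have order $(nN)^{-2\beta/(2\beta+1)}$. On such grids, neither the subject effects nor ignorance of the link affects the rate.

## 5. Discussion

The super-convergence anticipated in [11] does occur, through the nonlinearity of the mean and the additivity of the covariance. Some restriction on the mean is necessary, because the full composition class contains $t\cos(2\pi x_1)$, which both kernels can imitate.

The upper bound of Theorem 1 tolerates departures from additivity. For a general $G$, its proof gives (1) with $1/(nN)$ replaced by $(N^{-1}+\|Q_N\mathbf C_NQ_N\|_{\rm op})/n$.

Our estimators solve nonconvex problems and use knowledge of the class, and those of Theorems 3 and 4 also use $G$. Efficient computation, adaptation and the range $\beta\le2$ are not addressed here.

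## Supplementary Material

### A. Stability inequalities

Let $E_{k,z}$ be the restriction of a bounded Borel function $E$ to the slice $x_k=z$. Using its Fourier coefficients, define the weak norm
$$
|E|_{k,z}^2=\sum_{j\in\mathbb Z^{d-1}}(1+|j|)^{-2d}\,|\widehat{E_{k,z}}(j)|^2 .
$$
It is at most the $L_2$ norm of $E_{k,z}$, so $\int_0^1|E|_{k,z}^2\,dz\le\|E\|^2$. If $\psi$ is smooth with compact support in $(0,1)^{d-1}$, then $|\int\psi E_{k,z}|\le C_\psi|E|_{k,z}$, and translating $\psi$ does not change $C_\psi$.

**Lemma 1.** *Let $d\ge3$, let $(g,u)$ be regular, and let all links and components be $C^2$. If $g_*(u^*)-g(u)$ is additive, then $u^*=p+qu$ with $q\ne0$, and $g_*(p+qs)-g(s)$ is affine on the range of $u$.*

*Proof.* Taking mixed derivatives gives
$$
g''(u)\,u_k'u_l'=g_*''(u^*)\,(u_k^*)'(u_l^*)'\qquad(k\ne l).
$$
Choose open intervals $U_l$ on which $u_l'\ne0$, and put $q_l=(u_l^*)'/u_l'$ there.

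Take distinct $k,l,i$, any $x_k\in[0,1]$ and any $x_l\in U_l$. By regularity we can complete $x$ so that $x_i\in U_i$ and $g''(u(x))\ne0$. Both sides of the $(l,i)$ equation are then nonzero. Dividing the $(k,i)$ equation by it gives
$$
(u_k^*)'(x_k)=q_l(x_l)\,u_k'(x_k),\qquad q_l(x_l)\ne0 .
$$
Taking $x_k\in U_k$ shows that all the $q_l$ equal one constant $q\ne0$. Hence $u^*=p+qu$.

The function $\chi(s)=g_*(p+qs)-g(s)$ now satisfies $\chi''(u)u_1'u_2'=0$. By Sard's theorem, the values of $u_k$ at noncritical points are dense in its range. Thus $\chi''$ vanishes on a dense subset of the range of $u$, and hence on all of it. ∎

**Lemma 2.** *Let $d\ge3$, let $(g_0,u^0)$ be regular with $g_0\in C^2(\mathbb R)$ and $u^0\in\mathcal U$, and put $\phi=g_0'$. There are $\epsilon,C>0$ with the following property. Suppose that $u\in\mathcal U$, that $\max_k\|u_k-u_k^0\|_{C^1}\le\epsilon$, and that*
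$$
E=\gamma(u)+\phi(u)v+a,
$$
*where $\gamma$ is Borel and locally bounded, and $v,a$ are bounded additive Borel functions. Then one can write*
$$
v=p+qu+\sum_kv_k(x_k),\qquad a=p'+q'u+\sum_ka_k(x_k),
$$
*in such a way that, for all $k$ and $z$,*
$$
|v_k(z)|+|a_k(z)|\le C\big(\|E\|+|E|_{k,z}\big). \tag{4}
$$
*In particular, $\|v_k\|+\|a_k\|\le C\|E\|$.*

*Proof.* Let $R_k$ be the range of $u_k^0$, let $\ell$ be the smallest of their lengths, and put $\epsilon_0=\ell/(12d)$. Define three kinds of closed intervals:

- $B_k$ is $R_k$ with length $\epsilon_0$ removed from each end.
- $J_k$ is the middle third of $R_k$.
- $W$ is $\sum_kR_k$ with length $\ell/4$ removed from each end.

Put $B=\prod_kB_k$ and $S(s)=\sum_ks_k$. The interval $W$ is interior to $S(B)$, where $S$ has a positive continuous density. Therefore
$$
\|\gamma\|_{L_2(W)}\le C\|\gamma(S)\|_{L_2(B)} . \tag{5}
$$

If $s_k$ is within $\epsilon_0$ of $R_k$ and $s_l\in J_l$ for all $l\ne k$, then $S\in W$. For such $s_k$, consider the Gram matrix of $\phi(S)$ and $1$ in $L_2(\prod_{l\ne k}J_l)$. It is nonsingular by regularity and continuous in $s_k$, so its inverse is uniformly bounded.

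*Step 1: an inequality on $B$.* We claim that, for additive $v,a\in L_2(B)$ orthogonal to $1$ and $S$,
$$
\|v\|_{L_2(B)}+\|a\|_{L_2(B)}\le C\|\gamma(S)+\phi(S)v+a\|_{L_2(B)} . \tag{6}
$$
Otherwise there is a sequence along which the left side equals one and $E=\gamma(S)+\phi(S)v+a$ tends to zero. The centered components $v_k,a_k$ are bounded in $L_2(B_k)$. By (5), $\gamma$ is bounded in $L_2(W)$.

Inverting the Gram matrix gives a fixed bounded function $\psi$ such that
$$
v_1(s_1)=\int_{J_2\times\dots\times J_d}\psi(s)\Big\{E-\gamma(S)-\sum_{l>1}\big(\phi(S)v_l+a_l\big)\Big\}\,ds_2\cdots ds_d .
$$
The term containing $E$ tends to zero in $L_2(B_1)$. Each other term is the image of a bounded sequence under an integral operator with bounded kernel; for $\gamma$, use $S$ in place of $s_2$ as integration variable. These operators are compact.

The same argument applies to every $v_k$ and $a_k$. Along a subsequence, $v$, $a$ and hence $\gamma(S)$ therefore converge in $L_2(B)$. Their limits satisfy $\gamma(S)+\phi(S)v+a=0$ almost everywhere.

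Take successive differences along $t(e_1-e_2)$ and $t(e_1-e_3)$, with $t$ small. Both shifts preserve $S$, so
$$
\phi(S)\,\Delta_t^2v_1(s_1)+\Delta_t^2a_1(s_1)=0 ,
$$
where $\Delta_t^2$ is the second difference. For fixed $s_1$, the function $\phi(S)$ is nonconstant on $J_2\times\dots\times J_d$. Both second differences thus vanish almost everywhere, and $v_1,a_1$ are affine. The same holds in every coordinate.

A single difference along $t(e_k-e_l)$ now shows that the slopes of the $v_k$ agree, as do those of the $a_k$. Hence $v,a\in\mathrm{span}\{1,S\}$, which forces $v=a=0$. This contradiction proves (6).

*Step 2: transfer to the cube.* If $\epsilon\le\epsilon_0$, the range of $u_k$ contains $B_k$. Define the Borel map $\pi_k(s)=\min\{x:u_k(x)=s\}$ on $B_k$, and put $\pi=(\pi_1,\dots,\pi_d)$. Then $u\circ\pi=S$. Since $\pi_k^{-1}(A)\subset u_k(A)$ and $u_k$ is $K$-Lipschitz,
$$
\|E\circ\pi\|_{L_2(B)}\le K^{d/2}\|E\| .
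$$

Choose $p,q,p',q'$ so that $(v-p-qu)\circ\pi$ and $(a-p'-q'u)\circ\pi$ are orthogonal to $1$ and $S$. Absorb $\phi(u)(p+qu)+p'+q'u$ into $\gamma(u)$. Split the remainders into components $v_k,a_k$ such that $v_k\circ\pi_k$ and $a_k\circ\pi_k$ have mean zero. By (6) and (5),
$$
\|v_k\circ\pi_k\|_{L_2(B_k)}+\|a_k\circ\pi_k\|_{L_2(B_k)}+\|\gamma\|_{L_2(W)}\le C\|E\| .
$$

Now fix $x_k=z$ and take $x_l=\pi_l(s_l)$ with $s_l\in J_l$ for $l\ne k$. The Gram matrix bound gives
$$
|v_k(z)|+|a_k(z)|\le C\big(\|E_{k,z}\|_{L_2}+\|E\|\big).
$$
Squaring and integrating over $z$ yields $\|v_k\|+\|a_k\|\le C\|E\|$.

*Step 3: the weak norm.* Choose closed intervals $U_l\subset(0,1)$ on which $u_l^0$ takes values in the interior of $J_l$ and has nonzero derivative. For small $\epsilon$ we have $u_l\in J_l$ and $|u_l'|\ge c$ on $U_l$.

Put $U=\prod_{l\ne k}U_l$. On the slice $x_k=z$, the $L_2(U)$ norm of $\gamma(u)$ is at most $C\|\gamma\|_{L_2(W)}$. Hence, by Step 2,
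$$
\|E_{k,z}-\phi(u)v_k(z)-a_k(z)\|_{L_2(U)}\le C\|E\| .
$$

The oscillation of $\phi(u^0)$ over $U$ is positive and continuous in $z$. For small $\epsilon$, the oscillation of $\phi(u)$ is therefore at least some $c>0$, uniformly in $z$. Also $\phi(u)$ is uniformly Lipschitz.

It follows that two translates of one fixed smooth probability density, both supported in $U$, give averages of $\phi(u)$ that differ by at least $c/2$. The corresponding averages of $E_{k,z}$ are $O(|E|_{k,z})$. Solving the two resulting linear equations for $v_k(z)$ and $a_k(z)$ gives (4). ∎

**Proof of Theorem 2.** We prove the stronger statement that one can write
$$
PF=\alpha_0+\alpha_1u+\sum_kb_k(x_k),\qquad |b_k(z)|\le C\big(\|QF\|+|QF|_{k,z}\big). \tag{7}
$$
The theorem follows by squaring and integrating over $z$.

Suppose that no constant works, and take a sequence whose $j$th member violates (7) with $C=j$. Since $PF$ is uniformly bounded, $\|QF\|\to0$. Pass to a subsequence with $(g,u)\to(g_0,u^0)\in\Theta$ and $(\tilde g,\tilde u)\to(g_*,u^*)$, and put $\phi=g_0'$. By Lemma 1,
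$$
u^*=p_*+q_*u^0,\qquad q_*\ne0,\qquad q_*g_*'(u^*)=\phi(u^0)+c_*
$$
for a constant $c_*$.

Write $\tilde u=p_1+q_1(u+v)$ with $v$ orthogonal to $1$ and $u$. Then $(p_1,q_1)\to(p_*,q_*)$ and $v\to0$ uniformly. The fundamental theorem of calculus gives
$$
\tilde g(\tilde u)=\tilde g(p_1+q_1u)+(\phi(u)+c_*+\zeta)v,\qquad\|\zeta\|_\infty\to0 .
$$
Thus $E=QF-\zeta v$ has the form required by Lemma 2, with $\gamma(s)=\tilde g(p_1+q_1s)-g(s)$ and $a=c_*v-PF$.

Take the decomposition given by that lemma. By the orthogonality of $v$, both $\|v\|$ and $\|p+qu\|$ are at most $\|\sum_kv_k\|\le C\|E\|$. Since $\|E\|\le\|QF\|+o(1)\|v\|$ and the variance of $u$ is bounded below, we get
$$
\|E\|+|p|+|q|\le C\|QF\| .
$$
Consequently
$$
|\zeta v|_{k,z}\le o(1)\big(|v_k(z)|+C\|QF\|\big),
$$
uniformly in $z$. The first term on the right can be absorbed into the left side of (4). So (7) holds with $b_k=c_*v_k-a_k$ and a fixed constant along the tail of the subsequence, which is a contradiction. ∎

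The coefficients $\alpha_0,\alpha_1$ in (7) are uniformly bounded, because $\|\alpha_0+\alpha_1u\|$ is bounded and the variance of $u$ is bounded below on $\Theta$.

**Lemma 3.** *Under (A1) and (A3), for $m\ge m_0$ and $u,\tilde u\in\mathcal U_\kappa$,*
$$
\|\tilde u-u\|_N\le C\|Q_N(g(\tilde u)-g(u))\|_N .
$$

*Proof.* Put $v=\tilde u-u$ and $F=g(\tilde u)-g(u)$. If the claim fails, there is a sequence with $m\to\infty$ and $\|Q_NF\|_N/\|v\|_N\to0$. Pass to limits $u^0$ and $u^*$ of $u$ and $\tilde u$.

By convergence of Riemann sums, $g(u^*)-g(u^0)$ is additive. Assumption (A3) makes $(g,u^0)$ regular, and together with Lemma 1 it gives $u^*=u^0$. Hence $F=(g'(u^0)+o(1))v$ uniformly.

Extend $v$ and $a=-P_NF$ from the grid as step functions. This preserves norms and additivity, so $E=g'(u^0)v+a$ satisfies $\|E\|=o(\|v\|)$. Lemma 2, with $u=u^0$ and $\gamma=0$, gives
$$
\|v-p-qu^0\|+\|g'(u^0)(p+qu^0)+p'+q'u^0\|\le C\|E\| .
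$$
The linear independence in (A3) now gives $|p|+|q|\le C\|E\|$. Hence $\|v\|\le C\|E\|$, a contradiction. ∎

### B. Upper bounds

We use the standard chaining bound for least squares; see [13, Section 9.1]. Let $T\subset\mathbb R^N$ be compact, let $t_0\in T$, and let $\hat t$ be a point of $T$ nearest to $t_0+\xi$. Here $\xi$ is centered Gaussian with $\mathrm{Var}\langle\xi,w\rangle_N\le\sigma^2\|w\|_N^2$ for all $w$. Suppose that Dudley's entropy integral of $\{t\in T:\|t-t_0\|_N\le\delta\}$ is at most $\Psi(\delta)$, with $\Psi(\delta)/\delta$ nonincreasing. If $\sigma\Psi(\delta_*)\le\delta_*^2$, then
$$
\mathbb E\|\hat t-t_0\|_N^2\le C(\delta_*^2+\sigma^2). \tag{8}
$$
Indeed, for $\delta\ge C\delta_*$, Dudley's bound and Gaussian concentration show that the error lies in $[\delta,2\delta]$ with probability at most $e^{-c\delta^2/\sigma^2}$. Summing over dyadic $\delta$ gives (8).

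Under (A2) we have $Q_N\bar\eta=0$ almost surely, so (8) applies to (3) with $\sigma^2=\tau^2/(nN)$. Put
$$
h=(nN)^{-1/(2\beta+1)},\qquad r^2=h^{2\beta}+m^{-2\beta}.
$$
Covering the link and the components separately shows that our classes have sup-norm entropy $O(\epsilon^{-1/\beta})$. Thus we may take $\Psi(\delta)=C\delta^{1-1/(2\beta)}$, and
$$
\mathbb E\|Q_N(\tilde f-f_0)\|_N^2\le Ch^{2\beta}. \tag{9}
$$

**Upper bound in Theorem 1.** By Lemma 3, the map $u\mapsto Q_Ng(u)$ is bi-Lipschitz in $\|\cdot\|_N$ on a subset of a space of dimension at most $dm$. So $\Psi(\delta)=C\sqrt m\,\delta$ is also admissible, and the left side of (9) is at most $Cm/(nN)$ as well. Lemma 3 transfers both bounds to $\|\tilde f-f_0\|_N^2$. ∎

For an unknown link we first interpolate the data. Fix an integer $L>\beta$, with also $L>\nu$ for the Bernoulli kernel. On each cell $((j-1)/m,j/m]$, interpolate by a polynomial of degree $L-1$ at $L$ consecutive grid points that include $j/m$. Let $\mathcal I$ be the tensor product of these operators.

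The operator $\mathcal I$ is bounded in the supremum norm, and it maps functions of $x_k$ alone to functions of $x_k$ alone. Equivalence of norms on polynomials and Taylor's formula give
$$
\|\mathcal Iy\|\asymp\|y\|_N,\qquad \|\mathcal IF-F\|_\infty\le Cm^{-\beta}\|F\|_{C^\beta}.
$$
Hence $\|F\|_N\le C(\|F\|+m^{-\beta})$ on bounded subsets of $C^\beta$. Since $Q\mathcal I=Q\mathcal IQ_N$, we also obtain, using (9),
$$
\mathbb E\|Q(\tilde f-f_0)\|^2\le Cr^2,\qquad \mathrm{Var}\langle w,\mathcal I\bar\varepsilon\rangle\le\frac{C\|w\|^2}{nN}. \tag{10}
$$
Put $Z=\mathcal I\bar Y$.

**Proof of Theorem 3(i).** Regard $G$ as an operator on $L_2$. A continuous function $v$ lies in $\mathcal H$ exactly when $\sup\{\langle w,v\rangle:\langle w,Gw\rangle\le1\}$ is finite.

Fix $\delta>0$. For each $(g,u)\in\Theta$, the convex set
$$
\{(\langle w,1\rangle,\langle w,u\rangle):\ \langle w,Gw\rangle\le\delta\}
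$$
lies in no half-plane, so it equals $\mathbb R^2$. Choose $w_1,w_2$ with $\langle w_i,Gw_i\rangle\le\delta$ for which the matrix with rows $(\langle w_i,1\rangle,\langle w_i,u\rangle)$ is the identity. For nearby $u$, the inverse of this matrix has norm at most two. By compactness, finitely many such pairs $(w_1,w_2)$ serve all of $\Theta$.

Select a pair serving $\tilde u$. Define $\hat f=\tilde f+\hat\alpha_0+\hat\alpha_1\tilde u$ by the equations $\langle w_i,Z-\hat f\rangle=0$ for $i=1,2$. By Theorem 2 and (10),
$$
f_0=\tilde f+\alpha_0+\alpha_1\tilde u+e,\qquad \mathbb E\big(\|e\|^2+\|e\|_N^2\big)\le Cr^2 .
$$
The errors $|\hat\alpha_0-\alpha_0|$ and $|\hat\alpha_1-\alpha_1|$ are at most
$$
C\sum_{i=1,2}\big|\langle w_i,\ e+(\mathcal If_0-f_0)+\mathcal I\bar\varepsilon+\mathcal I\bar\eta\rangle\big| .
$$

The first three summands contribute a second moment of at most $C_\delta r^2$. The selected pair is a function of $\bar\varepsilon$, so it is independent of $\bar\eta$. By uniform continuity of $G$, the last summand contributes at most $C(\delta+o(1))/n$ as $m\to\infty$. Therefore
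$$
n\mathcal R(\Theta)\le C_\delta\,nr^2+C\delta+o(1).
$$
The condition on $N$ gives $nr^2\to0$, and $\delta$ is arbitrary. ∎

**Upper bound in Theorem 4.** The estimator $\bar Y$ has risk $O(n^{-1})$. For the other bound, write $x=(x_1,x')$ and put
$$
\Gamma(F)=\int\{F(1,x')-F(0,x')\}\,dx',
$$
$$
\Lambda(F)=\|QF\|+|QF|_{1,0}+|QF|_{1,1}+|\Gamma(F)|+|\mu_N(F)| .
$$

Let $F$ be a difference of two functions represented in $\mathcal M_\kappa$. By (7),
$$
\Gamma(F)=\Gamma(PF)=\alpha_1\{u_1(1)-u_1(0)\}+b_1(1)-b_1(0),
$$
so $|\alpha_1|\le C\Lambda(F)$. Also $\|F-\alpha_0-\alpha_1u\|_N\le C(\|QF\|+m^{-\beta})$. Taking grid averages then bounds $\alpha_0$, and we obtain
$$
\|F\|_N\le C\big(\Lambda(F)+m^{-\beta}\big). \tag{11}
$$

We now estimate each of the five features of $f_0$ appearing in $\Lambda$, with mean squared error $O(r^2+n^{-1}N^{-\omega})$. For $Qf_0$ we use $Q\tilde f$ and (10).

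*The grid average.* The estimator $\mu_N(\bar Y)$ is unbiased, with variance
$$
\frac dn\sum_{j\ne0}\lambda_{jm}+\frac{\tau^2}{nN}\le\frac{C}{nN^{\omega}} .
$$

*The two faces.* Let $w$ be bounded and supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,L-1$. For $0<b\le1$, put $w_{0,b}(t)=w(t/b)/b$ and $w_{1,b}(t)=w_{0,b}(1-t)$. For $z\in\{0,1\}$, estimate $Qf_0(z,\cdot)$ by
$$
\int w_{z,h}(x_1)\,QZ(x_1,\cdot)\,dx_1 .
$$
The subject effects cancel, and the bias is uniformly $O(r)$. By (10), each Fourier coefficient has variance at most $C/(nNh)=Ch^{2\beta}$. The weights in the weak norm are summable, so the mean squared error in that norm is $O(r^2)$.

*The gap.* Estimate $\Gamma(f_0)$ by $\int(w_{1,b}-w_{0,b})(x_1)Z(x)\,dx$. The squared bias and the measurement error together contribute at most
$$
C\{b^{2\beta}+m^{-2\beta}+(nNb)^{-1}\}.
$$
Only the first coordinate of the subject effect contributes. With $\varphi_j(t)=e^{2\pi\mathrm ijt}$, its variance is
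$$
\frac1n\sum_{j\ne0}\lambda_j\Big|\int(w_{1,b}-w_{0,b})\,\mathcal I\varphi_j\Big|^2
\le\frac Cn\sum_{j\ne0}\lambda_j\min\{1,\ |j|(b+m^{-1})\}^{2L}.
$$
The inequality uses Taylor's formula and $\varphi_j(0)=\varphi_j(1)$.

For the cosine kernel take $b=h$, which makes the total $O(r^2)$. For the Bernoulli kernel, the last display is at most $Cn^{-1}(b+m^{-1})^{\nu-1}$. Taking $b=\min(h,N^{-1/\nu})$ gives a total of $O(r^2+n^{-1}N^{-\omega})$.

Finally, let $\hat f$ minimize over $\mathcal M_\kappa$ the sum of the five distances to these estimates. Then $\Lambda(\hat f-f_0)$ is at most twice the sum of the five estimation errors, and (11) completes the proof. ∎

### C. Lower bounds

If two means differ by $F$, the Kullback–Leibler divergence between the laws of the data is
$$
\mathrm{KL}=\frac n2\big\langle F,(\mathbf C_N+\tau^2/N)^{-1}F\big\rangle_N\le\frac{nN}{2\tau^2}\|F\|_N^2 . \tag{12}
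$$
If it is bounded, Le Cam's two-point lemma gives a maximal risk of at least $c\|F\|_N^2$. For this lemma and Assouad's lemma, see [9, Chapter 2].

For the two kernels and $0<|j|\le m/2$, the function $\varphi_j(x_k)$ is an eigenvector of $\mathbf C_N$ with eigenvalue $\sum_{l\equiv j\ (\mathrm{mod}\ m)}\lambda_l\ge\lambda_j$. In particular,
$$
\mathrm{KL}\le Cn\|F\|_N^2\qquad\text{for }F\in\mathrm{span}\{\cos2\pi x_k:\ k\le d\}. \tag{13}
$$

**Lower bound in Theorem 1.** Let $M=\lfloor\min(h^{-1},m/4)\rfloor$ and $\delta=c\sqrt{M/(nN)}$, so that $\delta\le cM^{-\beta}$. Take a smooth $\chi$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. With $u^0=\sum_kx_k$, define
$$
u^\xi=u^0+\delta\sum_{i=0}^{M-1}\xi_i\,\chi(Mx_1-i),\qquad \xi\in\{0,1\}^M .
$$
These functions lie in $\mathcal U_\kappa$ for small $c$.

On the $i$th slab, $g(u^\xi)$ depends only on $\xi_i$, and flipping $\xi_i$ changes it by $\pm\delta\chi\,(g'(u^0)+O(\delta))$. Since $g$ is constant on no interval, the average of $g'(u^0)^2$ over each grid slice $x_1=z$ is bounded below. A flip therefore has squared empirical norm of order $\delta^2/M$, and bounded divergence by (12). Assouad's lemma gives a risk of order $\delta^2$, which is the order (1). ∎

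**Proof of Theorem 3(ii).** For $F=tv$, the divergence is at most $nt^2\|v\|_{\mathcal H}^2/2$. Take $t=cn^{-1/2}$ and use $\|v\|_N\to\|v\|>0$. The estimator $\bar Y$ gives the matching upper bound. ∎

**Lower bound in Theorem 4.** Let $g_0$ be smooth and compactly supported, with $g_0(s)=s^2/2$ on $[-1,d+1]$. We treat the three terms of (2) in turn.

*Aliasing.* Take
$$
u=(1+m^{-1})x_1+x_2+\dots+x_d,\qquad g_\pm(s)=g_0(s)\pm\delta\cos(2\pi ms),
$$
with $\delta=c\min(m^{-\beta},n^{-1/2})$. Both pairs lie in $\mathcal M_\kappa$ for small $c$. On the grid, $mu-x_1$ is an integer. Hence, at every grid point,
$$
g_+(u)-g_-(u)=2\delta\cos(2\pi x_1).
$$
By (13), $\mathcal R\ge c\min(N^{-2\beta/d},n^{-1})$.

*The linear part of the link.* Compare $g_0(u^0)$ with $g_0(u^0)+\delta(u^0-\mu_N(u^0))$, where $u^0=\sum_kx_k$. For small $\delta$, the second function is represented in $\mathcal M_\kappa$ by adding a cut-off affine function to $g_0$.

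For $0<|j|\le m/2$, the $j$th discrete Fourier coefficient of $x_k$ has modulus $(2m|\sin(\pi j/m)|)^{-1}\le1/(4|j|)$. Thus
$$
\mathrm{KL}\le Cn\delta^2\sum_{1\le j\le m/2}j^{-2}\min(\lambda_j^{-1},N)\le Cn\delta^2N^{\omega}.
$$
Indeed, the sum is $O(N)$ for the cosine kernel. For the Bernoulli kernel it is $O(m^{\nu-1})$, and splitting it at $j=N^{1/\nu}$ shows that it is also $O(N^{1-1/\nu})$. Taking $\delta^2=c/(nN^\omega)$ gives $\mathcal R\ge c/(nN^\omega)$.

*Measurement error.* If $h^{-1}\le m/4$, the hypercube used for Theorem 1, with link $g_0$, lies in $\mathcal M_\kappa$ and gives $\mathcal R\ge ch^{2\beta}$. Otherwise $h^{2\beta}\le Cm^{-2\beta}$, and the aliasing bound gives $\mathcal R\ge c\min(h^{2\beta},n^{-1})$.

The largest of these three bounds is at least a constant multiple of (2). ∎

**Proof of Theorem 5.** (i) For small $t$, the class represents
$$
f_t=(2e^t+\cos2\pi x_1)(2e^{-t}+\cos2\pi x_2).
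$$
We have $f_t-f_0=2(e^{-t}-1)\cos2\pi x_1+2(e^t-1)\cos2\pi x_2$. Apply (13) with $t=cn^{-1/2}$. The estimator $\bar Y$ attains the order $n^{-1}$.

(ii) The risk of a linear estimator is convex in the mean, so its supremum does not change on passing to the convex hull of the class. The class contains $\prod_k(2\pm\cos2\pi x_k)$ for all choices of signs. Its convex hull therefore contains $2^{d-1}(2+t\cos2\pi x_1)$ for $|t|\le1$. Apply (13) with $t=\pm n^{-1/2}$.

(iii) Let $f_0=\prod_k(2+\cos2\pi x_k)$ and $f_1=(1+n^{-1/2})f_0$. Both are in the class. Under $f_0$, put $\rho=\sqrt n(\bar Y-f_0)$.

Then $\mathbb E\|\rho\|_N^2\le C$. The variable $\langle\rho,f_0\rangle_N$ is centered normal, and its variance is bounded below because $f_0$ has a fixed nonzero coefficient on $\cos2\pi x_1$. So, with probability bounded below, both $\langle\rho,f_0\rangle_N\ge\|f_0\|_N^2$ and $\|\rho\|_N\le C'$ hold. On this event $\|\rho\|_N^2-\|\rho-f_0\|_N^2\ge1$, and hence
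$$
\|\bar Y-f_0\|_N-\|\bar Y-f_1\|_N\ge 2c_1n^{-1/2}
$$
for a constant $c_1>0$.

If the $\|\cdot\|_N$ distance from $f_1$ to $\mathcal F$ exceeds $c_1n^{-1/2}$, the risk at $f_1$ is at least $c_1^2/n$. Otherwise the minimizer $\hat f$ satisfies, on the event above,
$$
\|\hat f-f_0\|_N\ge\|\bar Y-f_0\|_N-\|\bar Y-\hat f\|_N\ge c_1n^{-1/2}.
$$
The risk at $f_0$ is then at least $c/n$. ∎
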